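# Perturbed Random Reshuffling Pays a Factor $\sqrt d$ for Second-order Stationarity in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu and Li showed that random reshuffling (RR) reaches approximate first-order stationarity with high probability, at a cost that does not involve the dimension $d$. For gradient descent and with-replacement SGD, isotropic perturbations upgrade such guarantees to second-order stationarity with only polylogarithmic dependence on $d$. We show that under the same assumptions this upgrade is impossible for RR.

Consider $n\ge2$ lower bounded $L$-smooth components, with gradient errors at most $\sigma$ and initial gap $\Delta$, whose average has a Lipschitz Hessian. For small $\varepsilon$ and $d$ above an explicit polynomial threshold, we construct an instance on which isotropically perturbed RR needs $\tilde\Omega(\sqrt d\,L\sigma\Delta\varepsilon^{-3})$ gradient evaluations, with high probability, to visit an $\varepsilon$-second-order stationary point. The bound covers all per-epoch step sizes up to $1/(nL)$ and all perturbation radii, even if they are chosen adaptively with full knowledge of the instance. In the same regime, perturbations triggered by the stopping criterion of Yu and Li attain the bound up to logarithmic factors.

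## 1 Introduction

We consider the nonconvex problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where every $\nabla f_i$ is $L$-Lipschitz and $\nabla^2f$ is $\rho$-Lipschitz. A small gradient does not rule out a saddle point. The usual stronger target is an *$\varepsilon$-second-order stationary point* ($\varepsilon$-SOSP), defined by

$$\|\nabla f(x)\|\le\varepsilon\qquad\text{and}\qquad\nabla^2f(x)\succeq-\sqrt{\rho\varepsilon}\,I.$$

The usual way to reach one is to add isotropic noise. Algorithm 1 does this for RR and leaves all tuning open.

**Algorithm 1: Perturbed RR**

```
Input: initial point X_0
for t = 0, 1, ... do
    Choose a step size α_t in [0, 1/(nL)]
    for k = nt, ..., nt + n − 1 do
        Draw I_k uniformly from the indices not yet used in epoch t
        Choose a radius r_k ≥ 0
        Draw θ_k uniformly from the unit sphere, independently of the past
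        X_{k+1} = X_k − α_t ∇f_{I_k}(X_k) + r_k θ_k
    end
end
```

Each choice may depend on the instance, on the whole past, and on auxiliary randomness, but not on future draws of $I_k$ or $\theta_k$. The template includes plain RR, a rotation-invariant randomization of the initial point, Gaussian noise at every step, and occasional perturbations from a ball.

### 1.1 Related Works and Motivations

**First-order guarantees.** RR reaches gradient norm $\varepsilon$ in expectation within $\mathcal O(\max\{n\varepsilon^{-2},\sqrt n\varepsilon^{-3}\})$ gradient evaluations [5, 7]. Yu and Li [12] obtained this bound with high probability, up to logarithms, with step sizes at most $1/(4nL)$. They also introduced a stopping criterion based on the gradients accumulated during an epoch.

**Escaping saddle points.** Jin et al. [4] proved that perturbed SGD *with replacement* visits an $\varepsilon$-SOSP within $\tilde{\mathcal O}(\varepsilon^{-4})$ iterations, with polylogarithmic dependence on $d$. They assume that $f$ has Lipschitz gradient and Hessian, that the stochastic gradients are Lipschitz, and that their errors have sub-Gaussian norm.

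For RR, Beneventano [1] showed that the sampling bias can speed up escape, and Qiu et al. [8] proved an asymptotic avoidance theorem. The closest finite-time result is a second-order bound for a perturbed RR in an early version of the full paper [12]; see [8, Remark 5.4]. That part is absent from the current version. As we recall it, it requires a Lipschitz Hessian for *every component*, which [4] does not.

**Lower bounds.** The lower bounds for RR in [2, 9, 10] concern convex objectives. The recent account [13, Section 3.5] reports no RR-specific lower bound for smooth nonconvex sums. Du et al. [3] used a chain of saddles to slow down gradient descent, but perturbations remove that obstruction.

**Motivations.** It is natural to expect that the guarantee of [12] extends to second-order stationarity under the assumptions that suffice for SGD, at a polylogarithmic price in $d$. We determine the actual price in high dimension.

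### 1.2 Main contributions

Let $\sigma$ bound the gradient errors, let $\Delta$ bound the initial gap, and put $Q=L\sigma\Delta/\varepsilon^3$. Both results hold under Assumption 2.1, for small $\varepsilon$ and $d\ge(nQ)^6$, as specified in (2).

**High probability lower bound.** On one fixed instance, every implementation of Algorithm 1 needs $\Omega(Q\sqrt d/\log^{5/2}d)$ gradient evaluations to visit an $\varepsilon$-SOSP, with probability at least $1-1/d$ (Theorem 2.7). The instance satisfies the assumptions of both [12] and [4]. Replacing independent sampling by reshuffling therefore changes the dependence on $d$ from polylogarithmic to polynomial, already for $n=2$. We know of no earlier separation of this kind.

**Matching upper bound.** With a constant step size and perturbations triggered by the stopping criterion of [12], $\mathcal O(Q\sqrt d\log^9d)$ evaluations suffice with probability at least $1-1/d$ (Theorem 3.3). The worst-case complexity of optimally tuned Algorithm 1 in this regime is thus $\tilde\Theta(\sqrt d\,L\sigma\Delta\varepsilon^{-3})$.

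## 2 High Probability Second-order Sample Complexity Lower Bound

**Assumption 2.1.** *Each $f_i$ is bounded below and has an $L$-Lipschitz gradient. The Hessian of $f$ is $\rho$-Lipschitz, $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma$ for all $i$ and $x$, and $f(X_0)-\inf f\le\Delta$.*

For a sufficiently small absolute constant $c_0>0$, we work in the regime

$$n\ge2,\qquad \varepsilon\le c_0\min\Big\{\frac{L^2}{\rho n^2},\ \sigma,\ (\rho\Delta^2)^{1/3}\Big\},\qquad d\ge(nQ)^6.\tag{2}$$

Rescaling $x$ and the function values preserves Algorithm 1 and the three ratios $L/\sqrt{\rho\varepsilon}$, $\sigma/\varepsilon$ and $\Delta\sqrt\rho/\varepsilon^{3/2}$, whose product is $Q$. We may therefore take $\rho$ and $\varepsilon\le1$ to be any convenient absolute constants. Then (2) gives

$$L\ge C_0n,\qquad \sigma,\Delta\ge C_0,\qquad nL\sigma\Delta\le nQ\le d^{1/6},\tag{3}$$

where $C_0$ is as large as we wish. We write $\iota=\log d$.

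### 2.1 The Hard Instance

Let $J=\lfloor n/2\rfloor$. Split $x=(v,y,z,w)$, where $z\in\mathbb R$, $w\in\mathbb R^J$, and the blocks $v$ and $y$ each have dimension at least $d/3$. Put

$$u=\sqrt{1+\|v\|^2},\qquad p=\sqrt{1+\|y\|^2}.$$

The variables play the following roles.

- The radius $u$ must decrease through a sequence of barriers.
- Passing a barrier requires leaving a saddle in the direction $z$.
- A large perturbation increases $p$, which switches off the negative curvature in $z$. Useful perturbations thus move $z$ by only about $d^{-1/2}$.
- In each epoch, one member of a pair of components displaces $w_l$ and the other brings it back. In either order, this round trip contracts small values of $z$. It outweighs the negative curvature unless the step size is at most about $1/(L\sigma\sqrt d)$.

Chains of saddles appear in [3], and components with opposite linear terms and asymmetric quadratic pieces appear in [9, 10]. The contraction is a form of the implicit regularization studied in [1, 11].

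**Constants.** Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Fix $D\ge2$ with $D\ge40\|\chi'\|_\infty$ and $D^2\ge8\|\chi''\|_\infty$. In this section, $C$ denotes constants that depend only on $\chi$ and $D$. We choose an absolute constant $A$ large compared with all of them, and then $C_0$ large compared with $A$. Set

$$\eta=\sqrt{20\iota/d},\quad \zeta=A^2\eta,\quad W=A\iota\zeta,\quad \Lambda=A\iota,\quad K=L/A,\quad \mu=L/4,\quad \nu=\sigma/4.$$

**The landscape.** Let $M=\lceil\Delta/(2\Lambda)\rceil$ and $U_m=8D^3+m\Lambda$ for $0\le m<M$. Write $q=u-U_m$, where $U_m$ is the level nearest to $u$. Define

$$G^\circ=\chi\Big(\frac q{D^3}\Big)\chi\Big(\frac p{D^3}\Big),\qquad G=\chi\Big(\frac q{2D^3}\Big)\chi\Big(\frac p{2D^3}\Big),\qquad B=1-\Big(1-\chi\Big(\frac zD\Big)\Big)\chi\Big(\frac pD\Big),$$

$$F=u+p+\frac{z^2}2-z^2\chi\Big(\frac z{2D}\Big)G^\circ-2q\chi(q)B.$$

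Note that $G^\circ\le G$. All terms involving $q$ vanish for $|q|\ge4D^3$, so $F$ and $G$ are smooth. The first three derivatives of $u$ and $p$ are bounded in operator norm by absolute constants. Hence the second and third derivatives of $F$ with respect to $x$ are bounded by $C$. We normalize so that $\rho\ge1$ is such a bound and $\varepsilon=1/(8\rho)$.

**The components.** Define $h$ by $h(0)=0$ and $h'(b)=\min\{\nu,(\nu+\mu b)_+\}$, and let $P(b)=\frac\mu2(|b|-\nu/\mu)_+^2$. Differentiation shows that $h(b)+h(-b)+P(b)=\mu b^2/2$. For $1\le l\le J$ and $s=\pm1$, set

$$f_{l,s}=F+\frac1n\sum_{l'=1}^JP(w_{l'})+h(sw_l)+s\phi_l,\qquad \phi_l=\frac K2z^2\chi(z/\zeta)\tanh(w_l/W)\,G.$$

If $n$ is odd, add the component $F+\frac1n\sum_{l'}P(w_{l'})$ and assign it the sign $s=0$. In both cases,

$$f=F+\frac\mu{2n}\|w\|^2.$$

The initial point has $u=U_{M-1}$ and $y=0$, $z=0$, $w=0$.

**The horizon.** Put $\bar U=U_{M-1}+\Lambda\le\Delta+A\iota$ and

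$$\alpha_*=\frac{180W}{K\nu},\qquad N=\Big\lfloor\frac{L\sigma\Delta\sqrt d}{7000A^5\iota^{5/2}}\Big\rfloor\le\frac M{\alpha_*}.$$

By (3), $N\eta^2\le20Q/\sqrt d\le20d^{-1/3}$ and $nL\eta\sqrt N\le5nL\sqrt Q\,d^{-1/4}\le5/(\sigma\Delta)$. For large $C_0$ we therefore have

$$N\le d,\qquad nLW\le1,\qquad 64N\eta^2\bar U\le1,\qquad nL\eta\sqrt N\le1/A.\tag{4}$$

Call a point *confined* if $G=0$ or $|z|\le\zeta$.

**Lemma 2.2.** *The instance satisfies Assumption 2.1. Moreover:*

*(a) No point with $u\ge2$ is an $\varepsilon$-SOSP.*

*(b) Every component satisfies $|\partial_uf_i|,\ |\partial_pf_i|,\ |\partial_zf_i-z|\le C$.*

*(c) At a confined point, $\partial_zf_{l,s}=\big(1-2G^\circ+sKG\tanh(w_l/W)\big)z$. If also $|q|\le1$, then $\partial_uf_{l,s}=-1$. Both statements hold for the unpaired component with $s=0$.*

*Proof.* Since $\zeta\le W\le1$, we have $\|\nabla\phi_l\|\le CK\zeta\le C$ and $\|\nabla^2\phi_l\|\le CK$. This gives (b). Each component has smoothness constant at most $C+2\mu+CK\le L$ and gradient error at most $2\nu+C\le\sigma$. The functions $F$, $P$, $h$ and $\pm\phi_l$ are bounded below. Also $f(X_0)-\inf f\le(M-1)\Lambda+C\le\Delta$.

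For (a), the choice of $D$ gives $\partial_pF\ge1/2$ everywhere. So $\|\nabla_yf\|\ge\sqrt3/4>\varepsilon$ when $p\ge2$. If $p<2$, then $B=\chi(z/D)$. If in addition $|q|\ge2$ or $|z|\ge2D$, then $\partial_uF\ge1/2$ and $\|\nabla_vf\|\ge\sqrt3/4$. In the remaining case,

$$\partial_{zz}f=-1-2q\chi(q)\chi''(z/D)/D^2\le-1/2<-\sqrt{\rho\varepsilon}.$$

For (c), $G=0$ implies $|q|>2D^3$ or $p>2D^3$. Then $G^\circ=0$ and $q\chi(q)B$ does not depend on $z$, which gives the first formula. For $|z|\le\zeta$ it follows by direct differentiation. At a confined point with $|q|\le1$, we have $B=1$ and $\partial_uG=\partial_uG^\circ=0$, which gives the second formula. ∎

### 2.2 Controlling Arbitrary Perturbations

Fix any implementation of Algorithm 1. A time subscript denotes evaluation at $X_i$, as in $u_i$ or $G_i$. Let $a_i=\alpha_{\lfloor i/n\rfloor}$, and call

$$\tau_{j,k}=\sum_{j\le i<k}a_i$$

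the *duration* of $[j,k)$. An epoch has duration at most $1/L$. Writing $I_i=(l_i,s_i)$, define at all times

$$\gamma_i=1-a_i\big(1-2G_i^\circ+s_iKG_i\tanh(w_{l_i,i}/W)\big)\in[1/2,3/2].$$

A step *opens* pair $l$ if it is the first step of its epoch to use a member of that pair.

**Lemma 2.3.** *With probability at least $1-1/d$, the following hold for all $i<N$ and $0\le j\le k\le N$.*

*(E1) The $v$-block and the $y$-block of $\theta_i$ have squared norm at least $1/4$. Also $|\langle e,\theta_i\rangle|\le\eta\|e\|$ whenever $e$ is $v_i$, $y_i$, or a coordinate vector.*

*(E2) For all integers $1\le b\le d$,*

$$\Big|\sum_{j\le i<k}c_ir_i\langle e,\theta_i\rangle\Big|\le\frac\eta2\Big(b+\frac1b\sum_{j\le i<k}r_i^2\Big).$$

*Here either $e$ is the coordinate vector of some $w_l$ and $c_i=1$, or $e$ is that of $z$ and $c_i=\frac{A\eta}{2\gamma_iz_i}\mathbf 1\{|z_i|>A\eta\}$.*

*(E3) For each pair $l$ and each sign $s=\pm1$,*

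$$\sum_{j\le i<k}\mu a_i\mathbf 1\{\text{step }i\text{ opens }l\text{ with sign }s\}\ge\frac{L\tau_{j,k}}{16n}-11\iota.$$

*Proof.* For a unit vector $e$ we have $\mathbb E e^{\lambda\langle e,\theta\rangle}\le e^{\lambda^2/(2d)}$. Each inner product bound in (E1) thus fails with probability at most $2d^{-10}$. Each block bound fails with probability $e^{-\Omega(d)}$, by concentration on the sphere.

In (E2), $r_i$ and $c_i\in[-1,1]$ are determined before $\theta_i$. Hence

$$\exp\Big(\lambda\sum c_ir_i\langle e,\theta_i\rangle-\frac{\lambda^2}{2d}\sum r_i^2\Big)$$

is a supermartingale. Markov's inequality with $\lambda=\pm\eta d/b$ gives failure probability at most $2d^{-10}$.

For (E3), let $O_i$ indicate that step $i$ opens $l$, and let $O_i^s$ indicate that it does so with sign $s$. Given the past and $O_i=1$, the sign is uniform. Since $(1+e^{-b})/2\le e^{-b/4}$ on $[0,1]$, the process $\exp\big(\sum\mu a_i(O_i/4-O_i^s)\big)$ is a supermartingale. So, except with probability $d^{-10}$,

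$$\sum\mu a_iO_i^s\ge\frac\mu4\sum a_iO_i-10\iota.$$

Every complete epoch opens $l$ once, so $\sum a_iO_i\ge(\tau_{j,k}-2/L)/n$. This gives (E3). A union bound over $\mathcal O(d^4)$ events completes the proof. ∎

The rest of this section is deterministic on this event. Call a time $k$ *quiet* if $p_k\le10D^3$. Every time with $G_k>0$ is quiet.

**Lemma 2.4.** *Let $j\le k\le N$ and $\tau=\tau_{j,k}$.*

*(a) In step $i<N$, each of $\min\{u,\bar U\}$ and $\min\{p,\bar U\}$ drops by at most $Ca_i+1/(8N)\le1/4$. If $\partial_uf_{I_i}(X_i)\le0$, the first drops by at most $1/(8N)$.*

*(b) We have $p_j\le2p_k+C\tau$.*

*(c) If $k$ is quiet, then $\sum_{j\le i<k}r_i^2\le C(1+\tau)^2$, and the left side of (E2) is at most $C\eta(1+\tau)$.*

*Proof.* The gradient step sends $y_i$ to $y'=(1-a_i\partial_pf_{I_i}/p_i)y_i$. The corresponding value $p'$ satisfies $|p'-p_i|\le Ca_i$. By (E1),

$$p_{i+1}^2\ge p'^2-2\eta r_ip'+r_i^2/4\ge(1-8\eta^2)p'^2+r_i^2/8.\tag{5}$$

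In particular, $p_{i+1}\ge(1-8\eta^2)p'$. The same statements hold for $u$, and $u'\ge u_i$ when $\partial_uf_{I_i}\le0$. Now (a) follows from $8\eta^2\bar U\le1/(8N)$, and (b) from $(1-8\eta^2)^N\ge1/2$.

Inequality (5) also gives

$$r_i^2/8\le p_{i+1}^2-p_i^2+C\eta^2p_i^2+Ca_ip_i.$$

If $k$ is quiet, then $p_i\le C(1+\tau)$ on $[j,k]$ by (b). Summing and using $N\eta^2\le1$ proves the first claim of (c). For the second, take $b=\lceil1+\tau\rceil$ in (E2). ∎

### 2.3 Reshuffling Contracts the Escape Direction

We first subtract the round trip from $w_l$. If exactly one member $(l,s)$ of the pair has been used in the current epoch before step $i$, put $\tilde w_{l,i}=w_{l,i}+sa_i\nu$. Otherwise put $\tilde w_{l,i}=w_{l,i}$. Dropping the index $l$, the update becomes

$$\tilde w_{i+1}=\tilde w_i-a_iR_i-a_i\mathbf 1_i\,s_i\partial_{w_l}\phi_l(X_i)+r_i\theta_i^{w_l}.\tag{6}$$

Here $\mathbf 1_i$ indicates that step $i$ uses pair $l$, we have $|\partial_{w_l}\phi_l|\le2K\zeta$, and

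$$R_i=P'(w_i)/n+\mathbf 1_i\,s_i\big(h'(s_iw_i)-\nu\big).$$

**Lemma 2.5.** *The number $R_i$ lies between $0$ and $2\mu\tilde w_i$. At every quiet time $k\le N$, we have $|\tilde w_{l,k}|\le W$ for all $l$.*

*Proof.* By symmetry, suppose $\tilde w_i\ge0$. Since $|w_i-\tilde w_i|\le\nu/\mu$, we have $0\le P'(w_i)\le\mu\tilde w_i$. If the step uses $(l,+1)$, then $w_i\ge\tilde w_i$ and the second term of $R_i$ vanishes. If it uses $(l,-1)$, then $w_i\le\tilde w_i$ and that term equals $\min\{\nu,\mu(w_i)_+\}$. This proves the first claim. It also shows that $R_i\ge\mu W/4$ whenever $\tilde w_i>W/4$ and step $i$ opens the pair with sign $-1$.

Suppose that $k$ is quiet and $\tilde w_k>W$; the negative case is symmetric. Let $j<k$ be the last time with $\tilde w_j\le W/4$, and set $\tau'=L\tau_{j,k}/(16n)\ge\tau_{j,k}$. We sum (6) over $[j,k)$, using the following bounds.

- The first claim gives $\tilde w_j-a_jR_j\le W/4$.
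- The later terms $a_iR_i$ are nonnegative. By (E3), they total at least $\frac W4(\tau'-12\iota)_+$.
- The steps using pair $l$ have duration at most $2\tau_{j,k}/n+4/(nL)$. The terms with $\phi_l$ therefore contribute at most $C\zeta(1+\tau')$.
- The perturbations contribute at most $C\eta(1+\tau')$, by Lemma 2.4(c).

Since $W=A\iota\zeta$, we obtain

$$\tilde w_k\le\frac W4-\frac W4(\tau'-12\iota)_++C\zeta(1+\tau')\le\frac W2,$$

a contradiction. ∎

Call step $i$ *slow* if $a_i<\alpha_*$. Let $\tau^{\rm slow}_{j,k}$ be the total duration of the slow steps in $[j,k)$.

**Lemma 2.6.** *Let $j\le k\le N$. Suppose that $G_k>0$ and that, for some $m$, $|u_i-U_m|<\Lambda/2$ for all $i\in[j,k]$. Then*

$$\sum_{j\le i<k}\log\gamma_i\le2+2\tau^{\rm slow}_{j,k}-\tfrac12\tau_{j,k}.$$

*Proof.* Write $\tau=\tau_{j,k}$. Call an epoch with step size $\alpha$ *regular* if it lies within $[j,k)$ and its radii satisfy $\eta\sum r_i\le\alpha\nu/4$. By Lemma 2.4(c), Cauchy–Schwarz and (4), the steps outside regular epochs have total duration at most

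$$\frac2L+\frac{4n\eta}\nu\sum_{j\le i<k}r_i\le\frac2L+\frac{C(1+\tau)}{AL}.\tag{7}$$

For these steps we use $\log\gamma_i\le-a_i+(K+2)a_i$.

Now fix a regular epoch and a pair $l$. Suppose the pair is opened with sign $s$ at step $i_1$ and used again at step $i_2$. Write $\psi_i=\tanh(w_{l,i}/W)$.

If $G_{i_2}>0$, then all times in $[i_1,i_2]$ are quiet by Lemma 2.4(b). Lemma 2.5, (6) and (E1) then give

$$|\tilde w_{i_2}-\tilde w_{i_1}|\le\alpha(2n\mu W+2K\zeta)+\alpha\nu/4\le\alpha\nu/2.$$

We have $w_{i_1}=\tilde w_{i_1}\in[-W,W]$ and $w_{i_2}=\tilde w_{i_2}-s\alpha\nu$. Hence $s(w_{i_1}-w_{i_2})\ge\alpha\nu/2$. Since $\tanh$ is increasing, with derivative at least $1/15$ on $[-2,2]$,

$$s(\psi_{i_1}-\psi_{i_2})\ge\kappa:=\frac1{15}\min\Big\{\frac{\alpha\nu}{2W},1\Big\}.$$

Let $\underline G$ and $\underline G+o$ be the minimum and maximum of $G_i$ over the epoch. Whether or not $G_{i_2}>0$, it follows that

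$$s(G_{i_1}\psi_{i_1}-G_{i_2}\psi_{i_2})\ge\kappa\underline G-o.$$

Sum this over the $J\ge n/3$ pairs, and use $\log\gamma\le\gamma-1$ and $G^\circ\le G$. This gives

$$\sum_{\text{epoch}}\log\gamma_i\le-n\alpha+n\alpha\Big(2-\frac{K\kappa}3\Big)\underline G+n\alpha(K+2)\,o.\tag{8}$$

If $\alpha\ge\alpha_*$, then $K\kappa\ge6$ and the middle term is nonpositive. Otherwise it is at most $2n\alpha$. The last term is at most $2o/A$.

It remains to bound the sum of the oscillations $o$. On $[j,k]$, the value $G_i$ is a $C$-Lipschitz function of $u_i$ clipped to $[U_m-4D^3,U_m+4D^3]$ and of $p_i$ clipped to $[0,4D^3]$. Each clipped sequence has range at most $C$. By Lemma 2.4(a), its total downward variation is at most $C\tau+1/8$. Hence the total variation of $G_i$ is at most $C(1+\tau)$.

Combining this with (7) and (8),

$$\sum_{j\le i<k}\log\gamma_i\le-\tau+2\tau^{\rm slow}_{j,k}+1+\frac CA(1+\tau),$$

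which proves the claim for large $A$. ∎

We can now charge one unit of slow duration to each barrier.

**Theorem 2.7.** *There is an absolute constant $c>0$ with the following property. For all parameters satisfying (2), some instance satisfying Assumption 2.1 is hard for every implementation of Algorithm 1: with probability at least $1-1/d$, no iterate $X_k$ with*

$$k\le c\,\frac{\sqrt d}{\log^{5/2}d}\cdot\frac{L\sigma\Delta}{\varepsilon^3}$$

*is an $\varepsilon$-SOSP.*

*Proof.* Work on the event of Lemma 2.3, and suppose that some $X_k$ with $k\le N$ is an $\varepsilon$-SOSP. Then $u_k<2$ by Lemma 2.2(a).

Let $k_m$ be the first time at which $u\le U_m-1/2$, and put $k_M=0$. Lemma 2.4(a) gives $u_{k_m}\ge U_m-3/4$ for $m<M$, and so $k_M<\dots<k_0\le N$. We claim that

$$\tau^{\rm slow}_{k_{m+1},k_m}>1\qquad\text{for }0\le m<M.\tag{9}$$

Summing (9) gives $N\alpha_*>M$, which contradicts the choice of $N$. It therefore suffices to prove (9). Suppose that it fails for some $m$.

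Let $j_0$ be the smallest index such that $u_i<U_m+\Lambda/2$ throughout $[j_0,k_m]$. Then $j_0\ge k_{m+1}$. Moreover, either $j_0=0$ or $u_{j_0}\ge U_m+\Lambda/2-1/4$. In both cases $u_{j_0}\ge U_m$.

*Step 1: some iterate in $[j_0,k_m)$ is not confined.* Suppose all are confined. Let $j$ be the last time before $k_m$ with $u_j\ge U_m$, so that $u_{j+1}\ge U_m-1/4$. For $j<i<k_m$ we have $|q_i|\le1/2$, and Lemma 2.2(c) gives $\partial_uf_{I_i}(X_i)=-1$. Lemma 2.4(a) then yields $u_{k_m}\ge U_m-3/8$, a contradiction.

Let $k$ now be the first time in $[j_0,k_m)$ whose iterate is not confined. Then $G_k>0$ and $|z_k|>\zeta$. We treat $z_k>\zeta$; the other sign is identical. By Lemma 2.2(c),

$$z_{i+1}=\gamma_iz_i+r_i\theta_i^z\qquad(j_0\le i<k).$$

*Step 2: the last excursion of $z$.* Let $j\ge j_0$ be the smallest index such that $z_i>A\eta$ throughout $[j,k]$, and write $\tau=\tau_{j,k}$. By Lemmas 2.6 and 2.4(c),

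$$\log\frac{z_k}{z_j}\le\sum_{j\le i<k}\Big(\log\gamma_i+\frac{r_i\theta_i^z}{\gamma_iz_i}\Big)\le4-\frac\tau2+\frac CA(1+\tau)\le5-\frac\tau4.\tag{10}$$

If $j>j_0$, then $z_{j-1}\le A\eta$. By (E1) and Lemma 2.4(c),

$$z_j\le\tfrac32A\eta+\eta r_{j-1}\le2A\eta(1+\tau).$$

Now (10) gives $z_k\le CA\eta<\zeta$, a contradiction.

If $j=j_0$, then $j_0>0$ because $z_0=0$. Since $u_k\le U_m+4D^3$, Lemma 2.4(a) gives $\tau\ge\Lambda/C$. Each gradient step increases $|z|$ by at most $C$, by Lemma 2.2(b). Thus, by Lemma 2.4(c),

$$z_j\le CN+\sum_{i<k}r_i\le Cd^2.$$

Now (10) gives $z_k\le Cd^{2-A/C}<d^{-1/2}<\zeta$, again a contradiction. This proves (9). ∎

**Remark**

- Larger step sizes do not remove the factor $\sqrt d$. Applying the theorem with $L/n$ in place of $L$ covers all $\alpha_t\le1/L$. It divides the bound by $n$ and additionally requires $\varepsilon\le c_0L^2/(\rho n^4)$.
- The theorem concerns Algorithm 1 and is not an oracle lower bound. It does not cover momentum, variance reduction, averaging or discarding of iterates, or anisotropic perturbations.
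- The individual components of the hard instance do not have Lipschitz Hessians. Neither the first-order theory of [12] nor the second-order theory of [4] requires this.

## 3 A Matching Upper Bound via the Stopping Criterion

We normalize to $\rho=\varepsilon=1$, so that (3) holds with $Q=L\sigma\Delta$. The notation specific to the hard instance is no longer in force.

### 3.1 Perturbing When the Criterion Is Triggered

Let $x_t=x_t^0,\dots,x_t^n$ be the iterates of epoch $t$, and let $\pi$ be its permutation. As in [12], put

$$g_t=\frac1n\sum_{i=1}^n\nabla f_{\pi_i}(x_t^{i-1}).$$

Set

$$S=4\iota,\qquad R=\frac1{6S},\qquad r=\frac{R^2}{320S},\qquad M=\Big\lceil\frac\Delta{5r}\Big\rceil.$$

Let $\alpha$ be the largest number at most $r/(10^3\iota SL\sigma\sqrt d)$ for which $S/(n\alpha)$ is an integer. It is at least half of this bound. Write $\bar\alpha=n\alpha$.

**Algorithm 2: Perturbed RR with the stopping criterion**

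```
repeat                                               /* one round */
    Run RR epochs with step size α until ‖g_t‖ ≤ ε/2
    Call the starting point x_t of that epoch the anchor
    Add to x_t^n a uniform point of the ball of radius r
    Run S/(nα) further RR epochs with step size α    /* escape phase */
```

This is an implementation of Algorithm 1. We say that a round *escapes* if some iterate of its escape phase is farther than $R$ from the anchor.

**Lemma 3.1.** *For every realization of the first $M$ rounds, the following hold.*

*(a) Every epoch has $\|\nabla f(x_t)\|\le Q$ and $\max_i\|x_t^i-x_t\|\le4\bar\alpha Q$.*

*(b) An epoch with $\|g_t\|>1/2$ decreases $f$ by at least $\bar\alpha/10$.*

*(c) Every anchor $x$ has $\|\nabla f(x)\|\le1$. Its round ends with $f\le f(x)+4r$, and with $f\le f(x)-36r$ if it escapes.*

*Proof.* We use induction over epochs on the bound $\|\nabla f(x_t)\|\le Q$. The quantity $b=\max_i\|x_t^i-x_t\|$ satisfies $b\le\bar\alpha(Q+\sigma+Lb)$, so $b\le4\bar\alpha Q$. Hence

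$$\|g_t-\nabla f(x_t)\|\le Lb\le\omega:=4d^{-1/3}.$$

Smoothness and $\bar\alpha L\le1/2$ give

$$f(x_t^n)\le f(x_t)-\frac{\bar\alpha}2\|g_t\|^2+\bar\alpha\omega^2.\tag{11}$$

This proves (b) and the gradient bound in (c). By (3), we also have $S\omega^2\le r$ and $4\bar\alpha Q^2\le r$.

The escape phase starts within distance $2r$ of the anchor $x$. Since the Hessian is $1$-Lipschitz, the trapezoid rule gives

$$\Big|f(x_t)-f(x)-\tfrac12\langle\nabla f(x_t)+\nabla f(x),x_t-x\rangle\Big|\le\tfrac1{12}\|x_t-x\|^3.$$

Suppose that $\|x_t-x\|\le2r$ and $f(x_t)>f(x)+3r$. Then $\langle g_t,x_t-x\rangle\ge4r-\frac43r^3-2r\omega\ge3r$, and so

$$\|x_{t+1}-x\|^2\le\|x_t-x\|^2-5\bar\alpha r.$$

This can continue for at most $r/\bar\alpha$ epochs. Hence the phase has a first epoch $t_1$ with $f(x_{t_1})\le f(x)+3r$, and its epochs up to $t_1$ all start within $2r$ of $x$. By (11), the round ends with $f\le f(x)+4r$.

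If the round escapes, then some $t>t_1$ has $\|x_t-x_{t_1}\|\ge R-3r\ge R/2$. By Cauchy–Schwarz, the terms $\frac{\bar\alpha}2\|g_t\|^2$ from $t_1$ onward total at least $R^2/(8S)=40r$. This proves (c).

Finally, $4rM\le\Delta$, and an escape phase starts with $f\le f(x)+2r+2Lr^2$. Together with (11), this shows that the next epoch always starts with $f-\inf f\le2\Delta+L$. At that point $\|\nabla f\|^2\le2L(2\Delta+L)\le Q^2$, which closes the induction. ∎

### 3.2 The Second-order Result

The next proof combines the transposition argument of Nagaraj et al. [6] with the two-trajectory argument of Jin et al. [4].

**Lemma 3.2.** *Consider one of the first $M$ rounds, and condition on the history before its perturbation. If its anchor $x$ has $\lambda_{\min}(\nabla^2f(x))<-1$, then the round escapes with probability at least $1/2$.*

*Proof.* Let $\xi_i=\nabla f_i-\nabla f$. These maps are $2L$-Lipschitz, bounded by $\sigma$, and sum to zero. Number the iterates of the escape phase by $0\le k\le T:=S/\alpha$, and note that $T\le d$. Then

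$$X_{k+1}=X_k-\alpha\nabla f(X_k)-(Z_{k+1}-Z_k),\tag{12}$$

where $Z_k=\alpha\sum_{i<k}\xi_{I_i}(X_i)$.

*Step 1: the accumulated error.* Condition on the start of an epoch. For $j\ge i$, we have $\mathbb E\xi_{\pi_j}(x_t^{i-1})=\mathbb E\xi_{\pi_i}(x_t^{i-1})$. For $j<i$, transposing $\pi_i$ and $\pi_j$ moves $x_t^{i-1}$ by at most $2\alpha\sigma(1+\alpha L)^n\le2e\alpha\sigma$. In that case the two expectations differ by at most $11\alpha L\sigma$. Averaging over $j$ gives

$$\|\mathbb E\xi_{\pi_i}(x_t^{i-1})\|\le11\alpha L\sigma.$$

The conditional means of the epoch increments of $Z$ therefore have total norm at most $11\alpha L\sigma S$.

Each epoch increment has norm at most $8\bar\alpha^2LQ$, by Lemma 3.1(a) and $\sum_i\xi_i(x_t)=0$. By Doob's inequality, the centered partial sums exceed $\alpha L\sigma S$ in norm with probability at most

$$\frac{(S/\bar\alpha)\,64\bar\alpha^4L^2Q^2}{(\alpha L\sigma S)^2}\le64\alpha n^3Q^2\le\frac14.$$

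Within an epoch, $Z$ moves by at most $n\alpha\sigma\le\alpha L\sigma S$. So, with probability at least $3/4$,

$$\max_k\|Z_k\|\le\beta:=13\alpha L\sigma S.$$

Our choice of $\alpha$ gives $1/d\le16\beta\iota\le r/(4\sqrt d)$.

*Step 2: the set of stuck starting points is thin.* Call a starting point *stuck* if there is some sequence $Z$, with $Z_0=0$ and $\|Z_k\|\le\beta$, for which (12) stays within distance $R$ of $x$ for all $k\le T$. The stuck points form a compact set.

Let $\Phi=I-\alpha\nabla^2f(x)$. Its eigenvalues lie in $[0,\lambda]$, where $\lambda>1+\alpha$ is the largest. Let $e_1$ be a unit eigenvector for $\lambda$.

Suppose two stuck points differ by $be_1$ with $b\ge16\beta\iota$. Use hats for the differences between their trajectories and between their error sequences. Summation by parts gives

$$\hat X_k=b\lambda^ke_1-\alpha\sum_{i<k}\Phi^{k-1-i}E_i\hat X_i-\hat Z_k+\sum_{i=1}^{k-1}(I-\Phi)\Phi^{k-1-i}\hat Z_i.$$

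Here $E_i$ is the average of $\nabla^2f-\nabla^2f(x)$ over the segment joining the two $i$-th iterates, so $\|E_i\|\le R$.

Since $\|(I-\Phi)\Phi^j\|\le\frac1{j+1}+(\lambda-1)\lambda^j$, the terms with $\hat Z$ have total norm at most

$$2\beta(2+\iota+\lambda^k)\le b\lambda^k/4.$$

As $SR=1/6$, induction on $k$ yields $\|\hat X_k-b\lambda^ke_1\|\le b\lambda^k/2$. Hence

$$2R\ge\|\hat X_T\|\ge be^{S/2}/2\ge d/2,$$

which is false.

Every line parallel to $e_1$ therefore meets the stuck set in length at most $16\beta\iota$. The volume of the unit ball in dimension $d-1$ is at most $\sqrt d$ times that in dimension $d$. So the perturbed point is stuck with probability at most $16\beta\iota\sqrt d/r\le1/4$. Together with Step 1, this proves the lemma. ∎

**Theorem 3.3.** *Under Assumption 2.1 and (2), with probability at least $1-1/d$, Algorithm 2 visits an $\varepsilon$-SOSP within*

$$\mathcal O\Big(\sqrt d\,\log^9d\cdot\frac{L\sigma\Delta}{\varepsilon^3}\Big)$$

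*gradient evaluations, where $\mathcal O$ hides an absolute constant.*

*Proof.* Call a round *good* if it escapes or its anchor is an $\varepsilon$-SOSP. By Lemmas 3.1(c) and 3.2, each of the first $M$ rounds is good with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, at least $M/4$ of them are good, except with probability $e^{-M/8}\le1/d$.

If no anchor were an $\varepsilon$-SOSP, then on this event $f$ would decrease by at least $10rM-4rM>\Delta$. This is impossible.

By Lemma 3.1, the epochs that fail the test during these rounds have total duration at most $10(\Delta+4rM)\le20\Delta$. The number of gradient evaluations is thus at most

$$\frac{20\Delta+M(S+\bar\alpha)}\alpha=\mathcal O(\Delta\iota^4)\cdot\mathcal O(\iota^5L\sigma\sqrt d).\qquad∎$$

**Remark**

- Theorems 2.7 and 3.3 hold in the same regime and differ by a factor $\mathcal O(\log^{13/2}d)$.
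- We have not optimized the logarithmic factors or the threshold $d\ge(nQ)^6$. The sharp complexity in smaller dimensions remains open.
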